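# MINIMAX REGRET RELATIVE TO THE OPTIMAL KERNEL OVER FINITE NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

The exact mean integrated squared error (MISE) of a kernel density estimator, at its best bandwidth, is compared with the smallest MISE that any kernel can achieve. The density is a univariate mixture of at most $q$ normals, with unrestricted weights, means, and variances. For the Dirichlet kernel, the trapezoid kernel, and the Gaussian kernels of order at least $\ln n$, we prove that the ratio is at most $Cq^4$ at every sample size $n$. With $N=\min(n,q)\ge2$, it is also at most $CN\ln n/\ln N$, whereas every kernel has a worst-case ratio of at least $cN/(\ln N)^3$. Here $c$ and $C$ are absolute constants, which we do not evaluate. Thus the minimax regret, on the logarithmic scale of Hansen (2005) and relative to all kernels, equals $\ln N+O(\ln\ln n)$ and is bounded in $n$ for each $q$.

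The proof rests on new inequalities for the characteristic function of a normal mixture. Their constants depend only on the number of components.

## 1. INTRODUCTION

How much is lost by choosing the kernel of a density estimator without knowing the density? Since Marron and Wand (1992), finite-sample questions of this kind have usually been studied by computing the exact MISE for a list of normal mixtures.

Hansen (2005) turned this practice into a decision problem. He defined the regret of a kernel as the logarithm of the ratio between its MISE and that of the best kernel in a reference class. On a grid of 1,887 two-component mixtures, he found that the kernels of Wand and Schucany (1990), with order increasing in $n$, keep the regret below 12% relative to several standard kernel families. He left open how the answer depends on the class of densities.

We study this question for the full class of $q$-component mixtures, and we take all kernels as the reference class. The benchmark is then the optimal kernel of Watson and Leadbetter (1963), which treats each frequency separately. It is also the target of the data-driven methods of Bernacchia and Pigolotti (2011) and Thornton (2026). For $n,q\ge2$ and $N=\min(n,q)$, we prove that

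$$
\frac{cN}{(\ln N)^3}\le\text{minimax MISE ratio}\le C\min\left\{\frac{N\ln n}{\ln N},\ q^4\right\}. \tag{1}
$$

The upper bound holds for a single fixed kernel, for example the trapezoid kernel of Politis and Romano (1999). Bounded regret is therefore a property of every class of normal mixtures with a bounded number of components, even against the strongest kernel benchmark. The lower bound shows that no kernel retains this property when the number of components grows.

Earlier comparisons are of two main types. The first fixes the density or the component variance.

- Davis (1977) showed that the Dirichlet kernel attains the Watson–Leadbetter rate when the characteristic function decays regularly.
- Cline (1990) treated oscillating characteristic functions, and Devroye (1992) made asymptotic comparisons in $L_1$.
- Glad, Hjort, and Ushakov (2026) compare exact MISE at particular densities.
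- Kim (2014) found the minimax rate over normal location mixtures with unit variance.

The second type is uniform over the unknown function but restricts the competitors to monotone filters. In regression, Dhillon, Foster, Kakade, and Ungar (2013) and Kim, Fu, Bartlett, Lee, and Wu (2026) show that spectral cutoff is within a constant factor of ridge regression and of all monotone filters, respectively. Neither type yields (1). The least favorable mixture changes with $n$, and its optimal filter is far from monotone. We know of no earlier bound on the ratio in (1) that is uniform over both $n$ and the mixture parameters.

The main difficulty is cancellation among components. The MISE depends on the characteristic function down to the level $n^{-1/2}$, so a bound that is uniform in $n$ must control cancellation of arbitrary depth, with no separation between the components. We prove an inequality of Turán type that does this. It leads to an uncertainty principle: for approximating a $q$-component mixture in $L_2$, any set of frequencies can be replaced by an interval about the origin whose measure is larger by a factor $O(q^4\ln q)$, at a constant-factor cost in error.

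Two limitations should be kept in mind. First, as in Hansen (2005), each kernel is evaluated at its infeasible best bandwidth. Our constants are not explicit and our reference class is larger than his, so the results neither confirm nor contradict the figure of 12%. Second, the two sides of (1) agree up to powers of $\ln n$, but a gap between about $q$ and $q^4$ remains when $n$ is extremely large relative to $q$. For mixtures with equal variances we close this gap, up to powers of $\ln q$, for the worst case over $n$.

Section 2 sets out the notation. Section 3 states the inequalities for characteristic functions. Section 4 applies them to the exact MISE. Section 5 gives the lower bound and the minimax regret, and Section 6 concludes. The Appendix contains the proofs.

## 2. NOTATION

Write $\tilde g(t)=\int e^{itx}g(x)\,dx$ for the Fourier transform, extended to $L_2$ in the usual way, and $R(g)=\int g^2$ for the roughness. Integrals without limits are over $\mathbb R$. The Lebesgue measure of a set $E$ is $|E|$, and its complement is $E^c$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $n,q\ge2$ and $N=\min(n,q)$.

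Let $\phi_\sigma$ be the normal density with mean zero and variance $\sigma^2$. The class $\mathcal F_q$ consists of all densities

$$
f(x)=\sum_{j=1}^q w_j\phi_{\sigma_j}(x-\mu_j),\qquad w_j\ge0,\quad \sum_jw_j=1,\quad \mu_j\in\mathbb R,\quad\sigma_j>0 .
$$

A *Gaussian sum* is a function

$$
F(t)=\sum_j w_je^{Q_j(t)},\qquad Q_j(t)=i\mu_jt-a_jt^2, \tag{2}
$$

with at most $q$ terms, where $w_j>0$ and $\mu_j,a_j$ are real. If $f\in\mathcal F_q$, every positive multiple of $\tilde f$ is a Gaussian sum with $a_j=\sigma_j^2/2$.

A *kernel* is any real square integrable function $K$. It need not be symmetric or integrate to one.

## 3. CHARACTERISTIC FUNCTIONS OF NORMAL MIXTURES

Our first result limits the depth of cancellation in (2).

**THEOREM 1.** *Let $F$ be a Gaussian sum with at most $q$ terms, and let $U(t)=\max_jw_je^{-a_jt^2}$. For every $T>0$,*

$$
\left|\left\{t\in[T,2T]:\ |F(t)|\le e^{-Cq^3\ln q}\,U(t)\right\}\right|\le T/2 .
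$$

When the $a_j$ are equal, a stronger result follows from the Turán lemma of Nazarov (1994). With unequal $a_j$, the terms of (2) do not reduce to ordinary exponentials, and that lemma does not apply directly. Zeros of sums with polynomial exponents were studied through Wronskians by Voorhoeve, van der Poorten, and Tijdeman (1975), and we also use Wronskians. Their bounds depend on the size of the exponents. The Fourier lower bounds of Belkin and Sinha (2009) depend on the separation of the means. Theorem 1 has neither dependence.

Positive weights are essential, as $1-e^{i\mu t}$ with $\mu\to0$ shows. An exponential loss is also unavoidable. The sum $F(t)=(1+e^{2\pi it/3})^{q-1}$ has $|F|\le1$ on $[1,2]$, although $U\ge2^{q-1}/q$.

A direct application of Theorem 1 would therefore give an exponential bound on the MISE ratio. However, the spatial extent of the components that matter depends only on the logarithm of their amplitude. This converts the exponential loss into a polynomial one.

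**THEOREM 2.** *For every $f\in\mathcal F_q$ and every measurable $E$ with $0<|E|<\infty$,*

$$
\int_{|t|>Cq^4(\ln q)|E|}|\tilde f(t)|^2\,dt\le C\int_{E^c}|\tilde f(t)|^2\,dt .
$$

There is no remainder term, so the inequality is informative at every level of accuracy.

## 4. EXACT MISE

Let $X_1,\dots,X_n$ be independent with square integrable density $f$, and put $p=|\tilde f|^2$. By Parseval's identity, the estimator $(nh)^{-1}\sum_iK((x-X_i)/h)$ satisfies

$$
2\pi n\,MISE_n(h,K,f)=\int\left\{|\tilde K(ht)|^2(1-p(t))+np(t)\,|1-\tilde K(ht)|^2\right\}dt. \tag{3}
$$

Let $MISE_n(K,f)$ be the infimum of $MISE_n(h,K,f)$ over $h>0$. Minimizing the integrand at each $t$ gives the smallest MISE over all kernels (Watson and Leadbetter, 1963):

$$
MISE_n^*(f)=\frac1{2\pi}\int\frac{p(1-p)}{1+(n-1)p}\,dt .
$$

Define $\mathrm{Ratio}_n(K,f)=MISE_n(K,f)/MISE_n^*(f)$.

We call a kernel *$n$-flat* if, after a change of scale,

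$$
|\tilde K|\le1,\qquad R(K)\le1,\qquad |1-\tilde K(t)|\le n^{-1/2}\ \text{ for }|t|\le1. \tag{4}
$$

The Dirichlet kernel $\sin(x)/(\pi x)$ is $n$-flat for every $n$. So is the trapezoid kernel, whose transform is $(2-|t|)^+-(1-|t|)^+$.

The Gaussian kernel $G_{2r}$ of order $2r$ is $n$-flat whenever $2r\ge\ln n$. To see this, note that $\tilde G_{2r}(t)=P(\chi^2_{2r}>t^2)$. Hence $1-\tilde G_{2r}(t)\le(t^2/2)^r/r!\le e^{-r}$ for $|t|\le\sqrt{2r}/e$. Also $R(G_{2r})\le\pi^{-1}\int_0^\infty\tilde G_{2r}\le\sqrt{2r}/\pi$, so the roughness after rescaling is at most $e/\pi$.

**THEOREM 3.** *Let $K$ be $n$-flat.*

*(a) For every $f\in\mathcal F_q$,*

$$
\mathrm{Ratio}_n(K,f)\le C\min\left\{\frac{N\ln n}{\ln N},\ q^4\right\}.
$$

*(b) If $f\in\mathcal F_q$ and $\max_j\sigma_j\le\kappa\min_j\sigma_j$, then $\mathrm{Ratio}_n(K,f)\le C\kappa q$.*

*(c) For every square integrable density $f$, we have $\mathrm{Ratio}_n(K,f)\le Cn$ and*

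$$
MISE_n(K,f)\le C\inf_{q\ge2}\left\{q^4(\ln q)\,MISE_n^*(f)+\inf_{g\in\mathcal F_q}R(f-g)\right\}.
$$

The kernel does not depend on $q$. Part (c) extends the conclusion beyond exact mixtures. The optimal kernel can improve greatly on the trapezoid kernel only at densities that require many normal components to approximate to the attainable accuracy.

## 5. MINIMAX REGRET KERNELS

Some growth in $q$ cannot be avoided, even by a kernel designed for the given $n$ and $q$.

**THEOREM 4.** *For every kernel $K$ there is an $f\in\mathcal F_q$ such that*

$$
\mathrm{Ratio}_n(K,f)\ge\frac{cN}{(\ln N)^3}.
$$

*If $n\le q$, the components of $f$ can be taken to have equal variances.*

The proof uses mixtures whose characteristic functions consist of narrow peaks. One fixed pattern of peaks would not suffice, because a kernel could be tailored to it and then aligned by the choice of bandwidth. We place about $\ln N$ peaks at random and show that no bandwidth captures half of them at low variance. A similar count appears in the study of sets containing a translate of every small pattern (Alon, Bukh, and Sudakov, 2009).

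Following Hansen (2005), but with all kernels as the reference class, define

$$
\mathrm{Regret}_n^*(q)=\inf_K\sup_{f\in\mathcal F_q}\ln\mathrm{Ratio}_n(K,f).
$$

Theorems 3(a) and 4 give (1), which we restate on this scale.

**THEOREM 5.** *For all $n,q\ge2$,*

$$
\ln N-3\ln\ln N-C\le\mathrm{Regret}_n^*(q)\le\min\left\{\ln N+\ln\frac{\ln n}{\ln N},\ 4\ln q\right\}+C .
$$

*The maximal regret of every $n$-flat kernel satisfies the same bounds.*

In particular, if $q=q_n$ varies with the sample size, the minimax regret remains bounded if and only if $q_n$ does.

Theorems 3 and 4 also cover two other classes. Over all square integrable densities, the minimax ratio lies between $cn/(\ln n)^3$ and $Cn$. Over $q$-component mixtures with equal variances, its supremum over $n$ lies between $cq/(\ln q)^3$ and $Cq$.

## 6. CONCLUSION

For normal mixtures, the cost of fixing the kernel in advance is controlled by the number of components. At its best bandwidth, a flat-top kernel is within a factor $Cq^4$ of every other kernel, whatever the sample size and the mixture parameters. Once $n\ge q$, no kernel can guarantee a factor of smaller order than $q/(\ln q)^3$.

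This also bears on numerical comparisons. A collection of test mixtures with few components can reveal only a bounded advantage for the optimal kernel, however the parameters and sample sizes are varied. Over all densities that advantage can be nearly of order $n$.

We have not determined the best exponent of $q$ in a bound that is uniform in $n$ and allows arbitrary variances. It lies between one and four.

## APPENDIX: Proofs

We use two theorems of Nazarov (1994). For the first, let $P(t)=\sum_jP_j(t)e^{i\mu_jt}$, with real $\mu_j$ and complex polynomials $P_j$ such that $\sum_j(1+\deg P_j)\le d$. If $G$ is a subset of positive measure of a bounded interval $I$, then

$$
\sup_I|P|\le\left(C|I|/|G|\right)^{d}\sup_G|P|. \tag{A.1}
$$

The case of polynomial coefficients follows from that of constant coefficients by letting frequencies coalesce. The second states that for $g\in L_2$ and sets $S,E$ of finite measure,

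$$
\int|g|^2\le Ce^{C|S||E|}\left(\int_{S^c}|g|^2+\int_{E^c}|\tilde g|^2\right). \tag{A.2}
$$

Write $\partial$ for differentiation. Given functions $\lambda_1,\dots,\lambda_m$, put $\mathcal D=(\partial-\lambda_m)\cdots(\partial-\lambda_1)$. For $m=0$ this is the identity.

**LEMMA A.1.** *Let $y,\lambda_1,\dots,\lambda_m$ be bounded and holomorphic on the disk $|z-t|<\delta$, and let $\|\cdot\|$ be the supremum norm on that disk. Then*

$$
\Big|\mathcal Dy(t)-y(t)\prod_l(-\lambda_l(t))\Big|\le\|y\|\Big\{\prod_l(\|\lambda_l\|+m/\delta)-\prod_l\|\lambda_l\|\Big\}.
$$

*In particular, $|\mathcal Dy(t)|\le\|y\|\prod_l(\|\lambda_l\|+m/\delta)$.*

**Proof.** Expand $\mathcal D$ into $2^m$ ordered products. In each product, reduce the radius of the disk by $\delta/m$ at every differentiation. By Cauchy's estimate a differentiation costs a factor $m/\delta$, and a multiplication costs a factor $\|\lambda_l\|$. Sum over the products containing at least one differentiation. ■

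The next lemma constructs an operator that removes all terms of a Gaussian sum except for a tight cluster, within which positivity prevents cancellation.

**LEMMA A.2.** *Let $F$ be a Gaussian sum with distinct exponents, one of whose terms is the constant $1$. There are an integer $0\le m<q$, rational functions $\lambda_1,\dots,\lambda_m$, numbers $b_1,\dots,b_m\ge1$, and a set $Z\subset\mathbb C$ of at most $q^3$ points with the following property. If $0<\delta\le1$, $|z|\le3$, and $\operatorname{dist}(z,Z)\ge\delta$, then*

$$
|\lambda_l(z)|\le\frac{7q^2b_l}{\delta},\qquad|\mathcal DF(z)|\ge q^{-Cq^3}\delta^{q^2}\prod_lb_l. \tag{A.3}
$$

**Proof.** *Step 1: The cluster.* Put $d_j=|\mu_j|+|a_j|^{1/2}$. At most $q-1$ of these numbers are nonzero. Hence there is a $\tau\in\{1,q^{-35},\dots,q^{-35(q-1)}\}$ such that no $d_j$ lies in $(\tau q^{-35},\tau]$.

Let $u$ be the sum of the terms with $d_j\le\tau q^{-35}$, and let $w\ge1$ be the sum of their weights. Put $\rho_0=q^{25}/\tau$. For $|z|\le3\rho_0$, these terms have $d_j|z|\le3q^{-10}$ and so $|Q_j(z)|\le1/100$. Because the weights are positive,

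$$
|u(z)-w|\le w/50\qquad(|z|\le3\rho_0). \tag{A.4}
$$

If $F=u$, take $m=0$ and $Z$ empty. Otherwise label the remaining terms $1,\dots,m$. They have $d_l>\tau$. Put $b_l=1+|\mu_l|+|a_l|$.

*Step 2: The operator.* The Wronskian of $e^{Q_1},\dots,e^{Q_l}$ equals $W_le^{Q_1+\dots+Q_l}$, where $W_l$ is a polynomial of degree at most $l(l-1)/2$. It is not identically zero, because the functions are linearly independent and entire. Set $W_0=1$ and

$$
\lambda_l=Q_l'+\frac{W_l'}{W_l}-\frac{W_{l-1}'}{W_{l-1}}. \tag{A.5}
$$

The classical factorization of a differential operator by Wronskians (see Pólya, 1922) gives

$$
\mathcal Dy=\frac{\operatorname{Wr}(e^{Q_1},\dots,e^{Q_m},y)}{\operatorname{Wr}(e^{Q_1},\dots,e^{Q_m})}.
$$

Indeed, by induction on $m$, both sides are monic operators of order $m$ that annihilate $e^{Q_1},\dots,e^{Q_m}$. It follows that $\mathcal DF=\mathcal Du$ and that $W_m\mathcal Du$ is entire.

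*Step 3: An estimate on a large circle.* Let $Z_0$ be the set of zeros of all the $W_l$ and $Q_l'$. It has at most $q^3/6+q\le q^3$ points. We can therefore choose $\rho\in[\rho_0,2\rho_0]$ so that the circle $|t|=\rho$ is at distance at least $s=\rho_0/(4q^3)$ from $Z_0$.

Fix $t$ on this circle. Since $Q_l'(t)=i\mu_l-2a_lt$, we have $|Q_l'(t)|\ge2|a_l|s\ge|a_l|\rho/(4q^3)$. Together with $|\mu_l|\le|Q_l'(t)|+2|a_l|\rho$, this gives $|\mu_l|+|a_l|\rho\le13q^3|Q_l'(t)|$. Also $d_l>\tau$ implies $|\mu_l|+|a_l|\rho\ge\tau/4$. Hence

$$
|Q_l'(t)|\ge\frac{\tau b_l}{65q^3}. \tag{A.6}
$$

On the disk of radius $s/(2q)$ about $t$,

$$
|Q_l'|\le\Big(1+\frac1{2q}\Big)|Q_l'(t)|,\qquad|\lambda_l-Q_l'|\le\frac{2q^2}{s}\le\epsilon|Q_l'(t)|,
$$

where $\epsilon=520q^{-17}\le1/(100q)$. The cost of a differentiation in Lemma A.1 is likewise at most $2q^2/s\le\epsilon|Q_l'(t)|$. Thus both the expression in braces in that lemma and $|\prod_l\lambda_l(t)-\prod_lQ_l'(t)|$ are at most $3q\epsilon\prod_l|Q_l'(t)|$. Using (A.4), we obtain

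$$
\Big|\mathcal Du(t)-w\prod_l(-Q_l'(t))\Big|<\frac w2\prod_l|Q_l'(t)|\qquad(|t|=\rho). \tag{A.7}
$$

*Step 4: Passing to the interior.* Multiply (A.7) by $|W_m(t)|$ and apply Rouché's theorem. The function $W_m\mathcal Du$, and hence $\mathcal Du$, has at most $\deg W_m+m\le q^2/2$ zeros in $|z|<\rho$. Let $Z$ consist of $Z_0$ and these zeros of $\mathcal Du$. Then $Z$ has at most $q^3$ points.

Form the Blaschke product

$$
\mathcal B(z)=\prod_\zeta\frac{\rho(z-\zeta)}{\rho^2-\bar\zeta z}
$$

over the zeros of $\mathcal Du$ in the disk, counted with multiplicity. The quotient $\mathcal B/\mathcal Du$ is holomorphic on the closed disk, and $|\mathcal B|=1$ on its boundary. For $z$ as in the statement, the maximum principle, (A.6), and (A.7) give

$$
|\mathcal Du(z)|\ge\frac12\Big(\frac{\delta}{2\rho}\Big)^{q^2}\prod_l\frac{\tau b_l}{65q^3}.
$$

Both $\rho$ and $1/\tau$ are at most $q^{Cq}$, so this is the second inequality in (A.3). The first follows from (A.5), which gives $|\lambda_l(z)|\le6b_l+q^2/\delta$. ■

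**Proof of Theorem 1.** By scaling take $T=1$. Merging terms with the same exponent can only increase $U$, so assume the exponents are distinct. For a large absolute integer $L$, to be chosen at the end, put

$$
\delta=\frac1{64q^4},\qquad\eta=q^{-Lq^2},\qquad A=\frac{2Lq^3\ln q}{\delta}.
$$

Then $e^{-A\delta}=\eta^{2q}$. If $L$ is large enough, $\eta\le\delta$ and $1\le A\le\eta^{-1/4}$ for all $q\ge2$. The constants $C$ in this proof do not depend on $L$. Let

$$
G=\{t\in[1,2]:|F(t)|\le\eta^{2q}U(t)\}.
$$

It suffices to derive a contradiction from $|G|>1/2$.

*Choice of an interval.* Apply Lemma A.2 to each of the sums $F/(w_je^{Q_j})$. Let $Z^*$ be the union of the resulting sets $Z$ and of the real points where two functions $w_je^{-a_jt^2}$ with different $a_j$ are equal. It has at most $2q^4$ points.

Divide $[1,2]$ into intervals of length $\eta$. Those within distance $3\delta$ of $Z^*$ have total length at most $8\delta\cdot2q^4=1/4$. Hence one of the intervals, $I=[\alpha,\beta]$, satisfies

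$$
\operatorname{dist}(I,Z^*)\ge3\delta,\qquad|G\cap I|\ge\eta/4 .
$$

One term attains the maximum $U$ throughout $[\alpha-\delta,\beta+\delta]$. Divide $F$ by this term, and keep the notation (2) for the result. Now $|F|\le\eta^{2q}$ on $G\cap I$. Each amplitude $u_j(t)=w_je^{-a_jt^2}$ is at most one on $[\alpha-\delta,\beta+\delta]$, and (A.3) holds at all complex points within distance $\eta$ of $I$.

*A lower bound on $I$.* Let $\chi(z)=\{4(z-\alpha)(\beta-z)/\eta^2\}^q$ and $\psi=\chi/\mathcal DF$. Within distance $\eta$ of $I$, the function $\psi$ is holomorphic and $|\chi|\le16^q$. Since $\psi$ vanishes to order $q>m$ at both endpoints, integration by parts gives

$$
4^{-q}\eta\le\int_I\chi=\int_I\psi\,\mathcal DF=(-1)^m\int_IF\,(\partial+\lambda_1)\cdots(\partial+\lambda_m)\psi .
$$

By (A.3) and Lemma A.1, applied on disks of radius $\eta$,

$$
|(\partial+\lambda_1)\cdots(\partial+\lambda_m)\psi|\le\frac{16^qq^{Cq^3}}{\delta^{q^2}\prod_lb_l}\prod_l\frac{8q^2b_l}{\eta}\le q^{Cq^3}\eta^{-q}
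$$

on $I$. The numbers $b_l$ have canceled, and with them the dependence on the parameters. Therefore

$$
\sup_I|F|\ge q^{-Cq^3}\eta^q. \tag{A.8}
$$

*An upper bound on $I$.* Suppose first that $|a_j|>A$. The function $\ln u_j$ is affine in $t^2$ and nonpositive on $[\alpha-\delta,\beta+\delta]$. Moving a distance $\delta$ in the direction in which it increases shows that $u_j\le e^{-A\delta}=\eta^{2q}$ on $I$.

Suppose next that $|a_j|\le A$. Then $|u_j|\le e^5$ on the complex disk of radius $1/A$ about the midpoint of $I$. Its Taylor polynomial of degree $2q-1$ approximates it on $I$ with error at most $C(A\eta)^{2q}\le C\eta^{3q/2}$.

Delete the terms of the first kind, and replace the amplitudes of the others by these polynomials. The result is a function $P$ as in (A.1), with $d=2q^2$ and $\sup_I|F-P|\le Cq\eta^{3q/2}$. Applying (A.1) to $G\cap I$ gives

$$
\sup_I|F|\le C^{q^2}\eta^{3q/2}.
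$$

Together with (A.8), this implies $1\le q^{Cq^3}\eta^{q/2}=q^{(C-L/2)q^3}$, which is false for large $L$. ■

For a Gaussian sum with all $a_j>0$, define

$$
M(t)=\sum_jw_je^{-a_jt^2},\qquad J=\int\min(1,|F|^2).
$$

The set $\{|F|>1\}$ has measure at most $J$. If $T\ge5J$, Theorem 1 therefore provides a point $t\in[T/2,T]$ with $U(t)\le e^{Cq^3\ln q}$. Since $M$ is decreasing on $(0,\infty)$ and $M\le qU$,

$$
M(T)\le e^{k_q}\quad\text{for }T\ge5J,\qquad\text{where }k_q=Cq^3\ln q\ge2\ln q. \tag{A.9}
$$

We will also use the elementary bound

$$
\phi_\sigma(x)\le e^{-x^2/(4\sigma^2)}\qquad(|x|\ge1,\ \sigma>0), \tag{A.10}
$$

which holds because $\sigma^{-1}e^{-1/(4\sigma^2)}\le1$.

**LEMMA A.3.** *Let $F$ be a Gaussian sum with all $a_j>0$. If $T>0$, $k\ge1$, and $M(T)\le e^k$, then*

$$
\int_{|t|>3T}|F|^2\le Ce^{CqkJ/T}\,(J+Te^{-k}).
$$

**Proof.** By scaling take $T=1$. Write $F=F_0+F_1$, where $F_1$ contains the terms with $a_j>k$. For $|t|\ge2$ we have $|F_1(t)|\le e^{k-k(t^2-1)}\le e^{-kt^2/2}$, so

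$$
\int_{|t|\ge2}|F_1|^2\le Ce^{-k}. \tag{A.11}
$$

The weights in $F_0$ sum to at most $e^{2k}$. Moreover $F_0=\tilde f_0$, where $f_0=\sum w_j\phi_{\sigma_j}(\cdot-\mu_j)$ and $\sigma_j^2=2a_j\le2k$.

Let $v(x)=e^{-x^2/(12k)}\sin(3x)/(\pi x)$. Its transform is $\tilde v(t)=P(|t+Y|\le3)$, where $Y$ is normal with mean zero and variance $1/(6k)$. Thus $1-\tilde v$ lies in $[0,1]$, is at most $2e^{-3k}$ for $|t|\le2$, and is at least $1/2$ for $|t|\ge3$.

Put $g=f_0-f_0*v$, so that $\tilde g=(1-\tilde v)F_0$. Let $E=\{|F|>1\}$, which has measure at most $J$. Splitting the integral at $|t|=2$ and using (A.11),

$$
\int_{E^c}|\tilde g|^2\le16e^{-2k}+2J+Ce^{-k}.
$$

Next let $S=\bigcup_j[\mu_j-8k,\mu_j+8k]$, so that $|S|\le16qk$. From $|v(x)|\le e^{-x^2/(12k)}$ we get $|\phi_{\sigma_j}*v(x)|\le e^{-x^2/(16k)}$ for each component of $f_0$. With (A.10), this shows that

$$
|g(x)|\le2\sum_{j:\,a_j\le k} w_je^{-(x-\mu_j)^2/(16k)}\qquad(x\notin S).
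$$

By Minkowski's inequality,

$$
\int_{S^c}|g|^2\le4e^{4k}\int_{|x|>8k}e^{-x^2/(8k)}dx\le4e^{-4k}.
$$

Now (A.2) gives $\int|\tilde g|^2\le Ce^{CqkJ}(J+e^{-k})$. The lemma follows from (A.11), because $|F|\le2|\tilde g|+|F_1|$ for $|t|\ge3$. ■

**Proof of Theorem 2.** The integral on the right is positive, since $\tilde f$ is analytic and not identically zero. Let $F$ be the positive multiple of $\tilde f$ with $\int_{E^c}|F|^2=|E|$. Then $J\le2|E|$.

Take $k=k_q$ and $T=10qk|E|$. By (A.9), Lemma A.3 applies. Here $qkJ/T\le1$, and $Te^{-k}\le C|E|$ because $k\ge2\ln q$. Hence $\int_{|t|>3T}|F|^2\le C|E|=C\int_{E^c}|F|^2$. ■

In the rest of the Appendix, $F=\sqrt n\,\tilde f$ and $J=\int\min(1,np)$.

**LEMMA A.4.** *For every square integrable density, $J/48\le2\pi n\,MISE_n^*(f)\le J$.*

**Proof.** The middle quantity is the integral of $xy/(x+y)$ with $x=np$ and $y=1-p$. This integrand lies between $\min(x,y)/2$ and $\min(x,y)$, which gives the upper bound.

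Let $A=\{1-p\le1/8\}$ and $A'=\{1-p\le1/2\}$. Both have finite measure. Since $p$ is a real characteristic function, $1-p(2t)\le4(1-p(t))$. Thus $2A\subset A'$, and $|A'\setminus A|\ge|A|$. On $A'\setminus A$ we have $\min(1,np)\ge1/2$. It follows that

$$
J\le3\int_{A^c}\min(1,np)\le24\int\min(1-p,np),
$$

which gives the lower bound. ■

**Proof of Theorem 3.** Taking $h=1/T$ in (3) and using (4),

$$
2\pi n\,MISE_n(K,f)\le9\Big(T+\int_{|t|>T}np\Big)\qquad\text{for every }T>0. \tag{A.12}
$$

By Lemma A.4, it remains to compare the right side with $J$.

*Part (c).* Let $T\to0$. Since $\int p\le J$, the ratio is at most $Cn$.

For the second assertion, choose $E\supset\{np>1\}$ with $|E|=J$, and put $T=Cq^4(\ln q)J$. For $g\in\mathcal F_q$, Theorem 2 and two uses of the triangle inequality give

$$
\int_{|t|>T}np\le C\int_{E^c}np+CnR(f-g)\le CJ+CnR(f-g).
$$

Substitute this in (A.12).

*Part (a).* If $n\le q$, the result follows from the bound $Cn$. Suppose $n>q$, and let

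$$
k=\min(2\ln n,\ k_q),\qquad T=\frac{\gamma qkJ}{\ln q},
$$

where $\gamma\ge5$ is a large absolute constant. Then $k\ge2\ln q>1$ and $T\ge5qJ$. The bound $M\le\sqrt n$ and (A.9) show that $M(T)\le e^k$. If $\gamma$ is large enough, the exponential factor in Lemma A.3 is $q^{C/\gamma}\le q$. Hence

$$
\int_{|t|>3T}np\le Cq(J+T/q)\le CT .
$$

By (A.12), the ratio is at most $CT/J\le Cqk/\ln q$, as required.

*Part (b).* The ratio is scale invariant, so take $\max_j\sigma_j=1$. Because all cross terms in $R(f)$ are nonnegative,

$$
R(f)\ge\sum_j\frac{w_j^2}{2\sqrt\pi\,\sigma_j}\ge\frac1{2\sqrt\pi\,q}. \tag{A.13}
$$

Put $y=qJ$. Since $J\ge\int p=2\pi R(f)$, we have $y\ge1$.

For $L\ge1$ let $S=\bigcup_j[\mu_j-L,\mu_j+L]$. By (A.10), for $|x|\ge L$,

$$
\phi_{\sigma_j}(x)\le e^{-L^2/8}e^{-x^2/8}\le6e^{-L^2/8}(\phi_{\sigma_j}*\phi_2)(x).
$$

Thus $f\le6e^{-L^2/8}f*\phi_2$ on $S^c$, and $\int_{S^c}f^2\le36e^{-L^2/4}R(f)$. Apply (A.2) to $\sqrt nf$ with $E=\{np>1\}$ to obtain

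$$
nR(f)\le Ce^{CLy}\left\{e^{-L^2/4}nR(f)+J\right\}.
$$

Take $L$ to be a sufficiently large absolute multiple of $y$. The first term on the right can then be absorbed on the left. With (A.13) this gives $n\le Cye^{Cy^2}$, so $1+\ln n\le Cy^2$.

Finally, $p(t)\le e^{-t^2/\kappa^2}$. For $T=\kappa\sqrt{1+\ln n}$, the right side of (A.12) is therefore at most $CT\le C\kappa qJ$. ■

**Proof of Theorem 4.** The ratio is always at least one, so we may assume that $N$ exceeds a large absolute constant. Put

$$
r=\lceil\ln N\rceil,\qquad m=\lfloor N/(2r)\rfloor,\qquad\omega=\frac1{m\sqrt r}\le\frac18,\qquad\epsilon=\sqrt{N/n}.
$$

*The densities.* The function

$$
B(t)=\left\{\frac{\sin(mt/2)}{m\sin(t/2)}\right\}^{2r}=\sum_{|j|\le r(m-1)}b_je^{ijt}
$$

is the characteristic function of a symmetric distribution $(b_j)$ on the integers, and it is nonnegative. For $|t|\le\omega$ we have $B(t)\ge(1-m^2t^2/24)^{2r}\ge1/2$. When the distance from $t$ to $2\pi\mathbb Z$ is at least $e\pi/m$, we have $B(t)\le e^{-2r}\le N^{-2}$.

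Given $\theta_1,\dots,\theta_r\in[1,2]$, define

$$
v_j=b_j\Big\{1+\frac1r\sum_{s=1}^r\cos(j\theta_s)\Big\}\ge0,\qquad V=\sum_jv_j=1+\frac1r\sum_{s=1}^rB(\theta_s)\in[1,2].
$$

For $\sigma\ge1$ let

$$
f(x)=(1-\epsilon)\phi_\sigma(x)+\frac\epsilon V\sum_jv_j\phi_1(x-j).
$$

This density has at most $2r(m-1)+2\le q$ components. If $n\le q$, then $\epsilon=1$ and all its variances are equal. Its scaled characteristic function is

$$
F(t)=\sqrt n(1-\epsilon)e^{-\sigma^2t^2/2}+\frac{\sqrt N}{V}e^{-t^2/2}\Big[B(t)+\frac1{2r}\sum_{s=1}^r\{B(t-\theta_s)+B(t+\theta_s)\}\Big]. \tag{A.14}
$$

Every term is nonnegative. Hence

$$
np(t)\ge\frac{cN}{r^2}\sum_{s=1}^r1(|t-\theta_s|\le\omega). \tag{A.15}
$$

Also $p(t)\le e^{-t^2}$, so $1-p(t)\ge1/5$ for $t\ge1/2$.

*The optimal MISE.* For every real $\theta$,

$$
\int\min\{1,\sqrt Ne^{-t^2/2}B(t-\theta)\}\,dt\le C\sqrt r/m .
$$

Indeed, the region $|t|>2\sqrt r$ contributes at most $CN^{-3/2}$. In the remaining region, the points within $e\pi/m$ of $\theta+2\pi\mathbb Z$ have measure at most $C\sqrt r/m$, and at all other points the integrand is at most $N^{-3/2}$.

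Now $\min(1,F^2)\le\min(1,F)$, and the latter is subadditive over the terms of (A.14). The contribution of the first term tends to zero as $\sigma\to\infty$. We can therefore fix $\sigma$ so that, for all $\theta_1,\dots,\theta_r$,

$$
2\pi n\,MISE_n^*(f)\le J\le Cr^{3/2}/m. \tag{A.16}
$$

*The MISE of $K$.* Let $P_h=\{t>0:|\tilde K(ht)|\ge1/2\}=h^{-1}P_1$. This set has finite measure because $K\in L_2$. Put $\delta=e^{-6}/32$. Call $h$ *successful* if $|P_h\cap[1/2,\infty)|\le\delta$ and

$$
|P_h\cap[\theta_s-\omega,\theta_s+\omega]|\ge\omega\quad\text{for at least }r/2\text{ values of }s .
$$

If the first condition fails, the first term in (3) contributes at least $\delta/20$. If the second fails, then (A.15) shows that the second term in (3) contributes at least $cN\omega/r\ge cr^{-1/2}$. Therefore

$$
2\pi n\,MISE_n(h,K,f)\ge cr^{-1/2}\quad\text{for every unsuccessful }h. \tag{A.17}
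$$

It remains to choose the $\theta_s$ so that no bandwidth is successful. Draw them independently and uniformly from $[1,2]$. For $l\in\mathbb Z$, put $h_l=(1+\omega/4)^l$ and $x_l=|P_{h_l}\cap[3/4,\infty)|$.

Suppose that $h\in[h_l,h_{l+1})$ is successful. Since $P_{h_l}=(h/h_l)P_h$, we have $\omega\le x_l\le2\delta$ and

$$
|P_{h_l}\cap[\theta_s-2\omega,\theta_s+2\omega]|\ge\omega\quad\text{for at least }r/2\text{ values of }s. \tag{A.18}
$$

The numbers $x_l=h_l^{-1}|P_1\cap[3h_l/4,\infty)|$ are not random, and they satisfy $x_{l+1}\le x_l/(1+\omega/4)$. Hence at most $C\omega^{-2}\le CN^2$ indices have $\omega\le x_l\le2\delta$.

For such an index and each $s$, the measure in (A.18) has expectation at most $4\omega x_l\le8\omega\delta$. By Markov's inequality, it is at least $\omega$ with probability at most $8\delta$. By independence, the event (A.18) has probability at most

$$
2^r(8\delta)^{r/2}=e^{-3r}\le N^{-3}.
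$$

The union of these events has probability at most $C/N<1$. Thus there are $\theta_1,\dots,\theta_r$ for which no bandwidth is successful. For the corresponding density, (A.16) and (A.17) give

$$
\mathrm{Ratio}_n(K,f)\ge\frac{cm}{r^2}\ge\frac{cN}{(\ln N)^3}.\qquad■
$$
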